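# Confidence level solutions when the variation of the objective is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Vial solve a convex stochastic program to within a fraction $\epsilon$ of the variation $V_\phi$ of its objective, at a cost independent of the dimension $n$. Their schemes take $V_\phi$ as an input. We study methods that must stop without being told $V_\phi$, and that see only a stochastic first-order oracle with subgradients bounded by $L$ on a set of diameter $2R$. Fix $\epsilon\le 1/8$ and a confidence level of at least $0.95$, and put $\rho=V_\phi/(LR)$. On a Euclidean ball, every such method needs exponentially many calls in $n$ in the worst case, even for $\rho=1/4$ and arbitrarily small noise. For every feasible set we give upper and lower bounds in terms of one geometric function. They differ by a factor $O(n\ln^2(1/\rho))$ and by a constant factor in the argument of that function. For a ball of fixed dimension and $\rho\to0$, dimension five is critical. The best expected number of calls has order $\rho^{-2}\ln\ln(1/\rho)$ for $n\le4$, the lower bound holding along a sequence. It has order $\rho^{-2}\ln^2(1/\rho)$, up to a factor $\ln\ln(1/\rho)$, for $n=5$, and order $\rho^{-(n-1)/2}$ for $n\ge6$.

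**Keywords:** Stochastic programming, Relative accuracy, Stopping rule, Lower complexity bound.

## 1 Introduction

A tolerance on an objective function means little until the range of that function is known. It is therefore natural to measure errors relative to this range, as Nesterov and Vial [17] do. Their complexity estimates are independent of the dimension, but the length of their learning process is computed from the range. They suggest that it might be estimated from the structure of a particular model.

We ask whether their guarantee can be had without this information. We show that in general it cannot, and we determine the price.

Let $Q\subset R^n$ be a compact convex set of diameter $2R>0$. Consider the problem
$$\phi^*=\min\{\phi(x)\equiv E_\xi f(x,\xi):\ x\in Q\},\qquad V_\phi=\max_Q\phi-\phi^*. \tag{1}$$
We make two assumptions.

1. Each $f(\cdot,\xi)$ is convex on $Q$.
2. A call of the oracle at $x\in Q$ draws a fresh independent $\xi$. It returns $f(x,\xi)$ and a subgradient $g(x,\xi)$ of Euclidean norm at most $L$.

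A *method* knows $Q$, $L$, $\epsilon$ and $\beta$. It chooses its test points adaptively, possibly at random. After a number $\tau$ of calls, which it also chooses, it returns $\hat x\in Q$.

**Definition 1** *A method is* reliable *if, on every problem with $V_\phi>0$, it stops almost surely and*
$$\Pr\big(\phi(\hat x)-\phi^*\ge\epsilon V_\phi\big)\le1-\beta .$$
*Its* cost *$T(\rho)$ is the supremum of $E\tau$ over all problems with $V_\phi\ge\rho LR$.*

Throughout, we scale so that $L=R=1$, and we assume
$$0<\epsilon\le\tfrac18,\qquad 0<\delta\equiv1-\beta\le\tfrac1{20},\qquad 0<\rho\le\tfrac14 .$$
If $V_\phi\ge\rho$ is known in advance, a single stochastic subgradient run [15] needs a number of calls of order
$$T_0(\rho)=\frac{\ln(1/\delta)}{\epsilon^2\rho^2}.$$

There are two reasons to expect that little is lost when $V_\phi$ is unknown. With an exact oracle, the method of centers of gravity reaches relative accuracy $\epsilon$ in $O(n\ln(1/\epsilon))$ calls and never uses $V_\phi$ [16]. And in estimating a scalar mean to relative accuracy, ignorance of its size costs only an iterated logarithm [9, 14].

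We prove that on a ball every reliable method nevertheless has $T(1/4)\ge e^{n/8}/5$. The difficulty lies in stopping. Under noise, a flat function cannot be told from one with a tiny slope, so the method has to find a place where $\phi$ visibly varies.

The main work is to find the cost of that search. A shallow cap of $Q$ is hard to hit, but a function that rises by $\rho$ inside it must be steep there, and a steep slope is easy to detect. Balancing these effects gives nearly matching bounds for every $Q$. For a ball of fixed dimension $n\ge6$, the optimal cost has exact order $T_0(\rho)+\rho^{-(n-1)/2}$. In dimension five all depths are equally hard, and we construct an example that uses them all at once.

The closest earlier result is Farrell's iterated logarithm bound for testing the sign of a mean [9], which applies to linear objectives. We know of no earlier dimension-dependent bounds for the problem of Definition 1. The price of not knowing $L$ or the distance to a minimizer is studied in [1, 5, 11, 13]. Those papers concern the absolute error after a given budget. Hiding a cap is a familiar device in oracle lower bounds for geometric problems; see [3]. The exponent $(n-1)/2$ is that of approximation by polytopes [4]. Our methods borrow median elimination [8] and the multilevel allocation of samples [10].

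Section 2 reduces stopping to a search for two points with different costs. Section 3 treats a general feasible set, and Section 4 treats the ball. The last section compares the estimates. The constants $c$, $C$ and those in $O(\cdot)$ are absolute in Sections 2 and 3. In Section 4 they may depend on $n$.

## 2 Certifying the variation

### 2.1 Minimization and evaluation

We use two known facts about the averaged stochastic subgradient scheme.

- Let $Q'\subset Q$ be closed, convex and within distance $t$ of a starting point in $Q'$. Then $N$ steps on $Q'$ give a point $y$ with [17, Corollary 1]
$$E\phi(y)-\min_{Q'}\phi\le t/\sqrt N. \tag{2}$$
- For $a\le1$, $O(a^{-2}\ln(1/\delta))$ steps on $Q$ give an error below $a$ with probability at least $1-\delta/2$ [15].

Differences of costs can be estimated from subgradients alone. For $v,y\in Q$ and $\theta$ uniform on $[0,1]$, put $Z=\langle g(y+\theta(v-y),\xi),v-y\rangle$. Since $E_\xi g(x,\xi)$ is a subgradient of $\phi$,
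$$EZ=\phi(v)-\phi(y),\qquad |Z|\le\|v-y\|. \tag{3}$$
Thus short segments are cheap to evaluate.

### 2.2 Selection

Let $F$ be an unknown function on a finite set $U$. In round $i=1,2,\dots$ of the *halving process*, we estimate $F$ at the surviving elements and keep the better half, rounded up. We stop when one element is left. Round $i$ involves at most $2^{2-i}|U|$ elements.

The next lemma is the argument of [8]. We record it because we shall need dependent estimates.

**Lemma 1** *Suppose that, given the past, each estimate in round $i$ has mean square error at most $a^2/(4000\,i^6)$. Then, with probability at least $0.98$, the last survivor $\hat u$ satisfies $F(\hat u)\ge\max_UF-a$.*

**Proof:**
Call an estimate bad if its error exceeds $a_i=a/(4i^2)$. This has probability at most $p_i=1/(250\,i^2)$. By Markov's inequality, outside an event of probability $3p_i$, the estimate of the best survivor is good and fewer than half of all estimates are bad. Then either the best survivor is kept, or an element with a good estimate at least as large is kept. So the best surviving value drops by at most $2a_i$. Finally, $\sum2a_i<a$ and $\sum3p_i<0.02$. △

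### 2.3 A stopping rule

Put $s_k=2^{1-k}$ for $k\ge0$. Given $\gamma_k\in(0,1]$, call a pair $(v,y)\in Q\times Q$ a *witness* for stage $k\ge1$ if
$$\phi(v)-\phi(y)\ge\gamma_k+\tfrac18s_k\|v-y\|.$$
A *search* with parameters $(B_k,J_k,\gamma_k)$ makes at most $B_k$ calls and returns at most $J_k$ pairs. Whenever $V_\phi\ge2s_k$, one of these pairs must be a witness with probability at least $0.9$.

**Lemma 2** *Suppose that a search is given for each $k\ge1$, and that the numbers*
$$W_k=B_k+\frac{J_k}{s_k^2}\ln\frac{kJ_k}{\delta}+\frac{\ln(1/\delta)}{\epsilon^2\gamma_k^2}$$
*satisfy $W_{k+1}\ge2W_k$. Then there is a reliable method with $T(2s_k)\le CW_k$ for all $k$.*

**Proof:**
Perform the following trials, indexed by $k,i\ge1$, in increasing order of $2^iW_k$.

> **Trial $(k,i)$**
>
> 1. Run the search of stage $k$ with fresh randomness.
> 2. For each returned pair, average $\lceil512s_k^{-2}\ln(16k^2i^2J_k/\delta)\rceil$ samples (3).
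> 3. If some average is at least $\gamma_k+\frac1{16}s_k\|v-y\|$, minimize $\phi$ to absolute accuracy $\epsilon\gamma_k$ with confidence $1-\delta/2$, and stop.

By Hoeffding's inequality, the probability that some average in this trial errs by more than $\frac1{16}s_k\|v-y\|$ is at most $\delta/(8k^2i^2)$. These probabilities sum to less than $\delta/2$. If no such error occurs, passing the test in step 3 implies $V_\phi\ge\gamma_k$. So the output is wrong with probability at most $\delta$.

Trial $(k,i)$ costs $O(iW_k)$, including step 3. Since $W_k$ grows at least geometrically, all trials with $2^iW_k\le P$ together cost
$$O\Big(\sum_{k:\,2W_k\le P}W_k\ln^2(P/W_k)\Big)=O(P).$$
If $V_\phi\ge2s_k$, each trial $(k,i)$ that is reached stops the method with probability at least $3/4$. Hence $E\tau\le\sum_i4^{1-i}\,O(2^iW_k)=O(W_k)$. △

## 3 Stopping on a general feasible set

For a unit vector $u$, let $h(u)=\max_Q\langle u,x\rangle$. The *cap* of depth $t$ in direction $u$ is
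$$Q(u,t)=\{x\in Q:\ \langle u,x\rangle\ge h(u)-t\}.$$
Define
$$\frac1{\nu(t)}=\max_\mu\,\inf_u\,\mu(Q(u,t)),\qquad H(s)=\sup_{s\le t\le2}t^2\nu(t), \tag{4}$$
where $\mu$ ranges over probability measures on $Q$. Since caps are closed, $\mu(Q(u,t))$ is weakly upper semicontinuous in $\mu$. So the maximum is attained, say at $\mu_t$.

Roughly, $\nu(t)$ is the number of random points needed to hit an unknown cap of depth $t$. For a polytope it is at most the number of vertices. For every $Q$ it is at most $C_nt^{-(n-1)/2}$, because some inscribed polytope with that many vertices is within Hausdorff distance $t$ of $Q$ [4].

### 3.1 A pool of experts of different ages

As in [17], an *expert* is one run of the stochastic subgradient scheme. Our experts start at random points and stay near them. To see what they can gain, define
$$M(t)=\max_{x\in Q}\ \min\{\phi(y):\ y\in Q,\ \|y-x\|\le t\}.$$
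This function is nonincreasing, $M(2)=\phi^*$, and $M(t)\ge\max_Q\phi-t$.

**Lemma 3** *For each $t>0$ there is a direction $u$ such that every $v\in Q(u,t)$ satisfies*
$$\phi(v)-\min\{\phi(y):\ y\in Q,\ \|y-v\|\le2t\}\ \ge\ M(t)-M(2t).$$

**Proof:**
We may assume $M(t)>M(2t)$. Let $x$ attain $M(t)$. The set $S=\{y\in Q:\phi(y)<M(t)\}$ is convex, nonempty, and at distance at least $t$ from $x$. So some unit vector $u$ satisfies $\langle u,y\rangle\le\langle u,x\rangle-t\le h(u)-t$ for all $y\in S$. Hence $\phi(v)\ge M(t)$ whenever $\langle u,v\rangle>h(u)-t$, and by continuity on the whole cap. The minimum in the statement is at most $M(2t)$. △

**Theorem 1** *For every $Q$ there is a reliable method such that, for all $\rho\le1/4$,*
$$T(\rho)\le C\ln^2\frac1\rho\cdot\left(T_0(\rho)+\frac{H(\rho/4)}{\rho^2}\right).$$

**Proof:**
Fix $k$ and write $s=s_k$. For each power of two $m\le k$, put $a_m=s/(16\,m^{3/4}k^{1/4})$ and repeat the following $\lceil4k/m\rceil$ times.

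> **Race of experts**
>
> 1. Draw $j$ uniformly from $\{1,\dots,k\}$. Draw $\lceil4\nu(s_j)\rceil$ starting points from $\mu_{s_j}$.
> 2. From each starting point $v$, run an expert for $\lceil(400s_j/a_m)^2\rceil$ steps on $\{y\in Q:\|y-v\|\le2s_j\}$. Call its output $y$.
> 3. Return the pair chosen by the halving process, with $a=a_m/4$, for $F(v,y)=\phi(v)-\phi(y)-\frac18s\|v-y\|$.

By (3), round $i$ of step 3 needs $O(i^6s_j^2/a_m^2)$ calls per survivor. So one race costs $O(\nu(s_j)s_j^2/a_m^2)=O(H(s)/a_m^2)$. In total we return at most $J_k=10k$ pairs. Since $\sum_m(k/m)a_m^{-2}=O(k^2/s^2)$, we make at most $B_k=Ck^2H(s)/s^2$ calls.

Suppose that $V_\phi\ge2s$, and put $D_j=M(s_j)-M(2s_j)-\frac14ss_j$. Then
$$\sum_{j=1}^kD_j\ \ge\ M(s)-M(2)-\frac s2\ \ge\ \frac s2 .$$
For some power of two $m\le k$, at least $m$ indices have $D_j\ge a_m$. Otherwise, sorting the $D_j$ in decreasing order and grouping the ranks $m,\dots,2m-1$ would give
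$$\sum_jD_j<\sum_mma_m\le\frac{s}{16(1-2^{-1/4})}<\frac s2 .$$

Take this $m$. Except with probability $e^{-4}$, one of its races draws such an index $j$. Except with probability $e^{-4}$, that race has a starting point in the cap given by Lemma 3 for $t=s_j$. By (2) and Markov's inequality, the corresponding expert has error at most $a_m/4$, except with probability $0.02$. Its pair then has $F\ge D_j-a_m/4\ge3a_m/4$. By Lemma 1, except with probability $0.02$, the returned pair has $F\ge a_m/2\ge s/(32k)$.

The failure probabilities sum to less than $0.1$, so we have a search with $\gamma_k=s_k/(32k)$. It remains to apply Lemma 2 and to choose $k$ with $\rho/4<s_k\le\rho/2$. △

### 3.2 Lower bounds

Place the origin at the midpoint of a diameter of $Q$, and let $z=z(x)$ be the coordinate along that diameter. Then $z$ ranges over $[-1,1]$, and $\|x\|\le2$ on $Q$.

For a convex function $\phi$ with chosen subgradients $\phi'(x)$ of norm at most $1/2$, consider
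$$f(x,\xi)=\phi(x)+\zeta_0+\langle\zeta,x\rangle,\qquad\xi=(\zeta_0,\zeta)\in R^{n+1}. \tag{5}$$
The coordinates of $\xi$ are independent, with density $\sigma^{-1}\cos^2(\pi w/(2\sigma))$ on $|w|\le\sigma$. For $0<\sigma\le1/(2\sqrt n)$, the subgradients $\phi'(x)+\zeta$ have norm at most one.

The answer of the oracle at $x$ is equivalent to the vector $\xi+\Lambda_\phi(x)$, where
$$\Lambda_\phi(x)=\big(\phi(x)-\langle\phi'(x),x\rangle,\ \phi'(x)\big).$$

**Lemma 4** *Let $P_0$ and $P_1$ be the laws of a run on two problems (5) with the same $\sigma$ and objectives $\phi_0$ and $\phi_1$. Let $x_1,x_2,\dots$ be the test points, and put $d=\Lambda_{\phi_1}-\Lambda_{\phi_0}$. If an event $A$ is determined by the first $m$ answers and the method's own randomness, then*
$$P_1(A)\ge P_0(A)-3I^{1/3},\qquad I=\frac5{4\sigma^2}\,E_0\sum_{i\le\min(m,\tau)}\|d(x_i)\|^2 .$$

**Proof:**
Let $\omega$ be the square root of the density of $\xi$. Its derivative along any unit vector has squared $L^2$-norm $\pi^2/(4\sigma^2)$. So the two laws of the answer at $x$ have Hellinger affinity
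$$1-\tfrac12\|\omega-\omega(\cdot-d(x))\|_{L^2}^2\ \ge\ 1-\alpha(x),\qquad\alpha(x)=\frac{5\|d(x)\|^2}{4\sigma^2}.$$
Fix $b\in(0,1)$. Follow the run for at most $m$ calls, and interrupt it just before any call that would take $\sum\alpha(x_i)$ above $b$. Under $P_0$, an interruption has probability at most $I/b$.

Fix the method's own randomness. Given a history with unused allowance $b'$, the two laws of the remaining answers have affinity at least $1-b'$. This follows by backward induction, since $(1-\alpha)(1-b'+\alpha)\ge1-b'$ for $0\le\alpha\le b'$. Hence the two laws of the interrupted run are within $\sqrt{2b}$ in total variation, and
$$P_1(A)\ge P_0(A)-I/b-\sqrt{2b}.$$
If $0<I<1$, take $b=I^{2/3}$. If $I=0$, let $b\to0$. If $I\ge1$, there is nothing to prove. △

A reliable method seldom stops on the problem (5) with $\phi_0\equiv0$:
$$P_0(\tau<\infty)\le2\delta\le0.1. \tag{6}$$
Indeed, for the objective $\pm\gamma z$ with small $\gamma>0$, an output with $\pm z(\hat x)\ge0$ has relative error at least $1/2$. Apply Lemma 4 to the events $\{\tau\le m,\ \pm z(\hat x)\ge0\}$, let $\gamma\to0$, and then let $m\to\infty$.

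**Theorem 2** *For every $Q$, every reliable method satisfies*
$$T(\rho)\ge c\left(T_0(\rho)+\frac{H(2\rho)}{n\rho^2}\right)\quad\text{for all }\rho\le\tfrac14, \tag{7}$$
$$\limsup_{\rho\to0}\ \frac{\rho^2\,T(\rho)}{\ln\ln(1/\rho)}\ \ge\ \frac14 . \tag{8}$$

The term $T_0$ and the bound (8) come from classical arguments, which we include for completeness. The proof of (8) follows the ideas of [9] and [6].

**Proof:**
*The geometric term.* Fix $t\in[2\rho,2]$ and write $\nu=\nu(t)$. If $\nu<4$, then $t^2\nu/\rho^2\le T_0(\rho)$, so we may assume $\nu\ge4$.

Consider the payoff $E_u\,\mu(Q(u,t))$, where $u$ has a finitely supported distribution. It is affine in both distributions and upper semicontinuous in $\mu$, which ranges over a compact convex set. Under these conditions the minimax equality holds [7]. So there is a distribution of $u$ under which each $x\in Q$ lies in $Q(u,t)$ with probability at most $2/\nu$. Directions with $Q(u,t)=Q$ have mass at most $1/2$. We discard them and renormalize, which raises the bound to at most $4/\nu$.

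Take $\sigma=1/(2\sqrt n)$ in (5), and compare $\phi_0\equiv0$ with
$$\phi_u(x)=\frac\rho t\big(\langle u,x\rangle-h(u)+t\big)_+ . \tag{9}$$
This function has variation $\rho$ and slope at most $1/2$. The shift $d(x)$ vanishes outside the cap, and $\|d(x)\|^2\le5\rho^2/t^2$ inside it. So the average of $I$ over $u$ is at most $100\,nm\rho^2/(t^2\nu)$.

For $m=\lfloor t^2\nu/(10^5n\rho^2)\rfloor$, some $u$ has $I\le10^{-3}$. Lemma 4 and (6) give $P_u(\tau>m)\ge0.6$. Thus $T(\rho)\ge0.6(m+1)\ge ct^2\nu/(n\rho^2)$.

*The term $T_0$.* Now let $\xi=\pm1$ have mean $\theta$, and write $P_\theta$ for the law of the run. We use Wald's inequality in the following form [12, Lemma 1]. For a stopping time $\tau'$ that is finite under both laws, and an event $A$ determined at that time,
$$E_\theta\tau'\cdot\mathrm{KL}(\theta,\theta')\ \ge\ P_\theta(A)\ln\frac1{P_{\theta'}(A)}-\ln2, \tag{10}$$
where KL is the Kullback–Leibler divergence between the two laws of $\xi$.

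Take $f(x,\xi)=2\rho(|z|-\frac12)_++\frac12\xi z$, with $E\xi=\pm\theta$ and $\theta=16\epsilon\rho$. Both problems have $\rho\le V_\phi\le3\rho$ and $\phi^*\le-4\epsilon\rho$. A correct output has $\phi(\hat x)<0$, so it reveals the sign of $E\xi$. Since $\mathrm{KL}(\theta,-\theta)\le3\theta^2$, inequality (10) gives $3\theta^2T(\rho)\ge(1-\delta)\ln(1/\delta)-\ln2$. This completes the proof of (7).

*The iterated logarithm.* Take $f(x,\xi)=\frac12\xi z$, so that $V_\phi=|\theta|$. Letting $\theta\to0$ from either side shows that (6) holds here too. Suppose that $T(\theta)\le\frac14\theta^{-2}\ln\ln(1/\theta)$ for all small $\theta>0$, and put
$$A_\theta=\{\theta^{-2}/50<\tau\le\theta^{-2}\ln\ln(1/\theta)\}.$$
Since $\mathrm{KL}(\theta,0)\le\theta^2$, Pinsker's inequality and (6) give $P_\theta(\tau\le\theta^{-2}/50)\le0.2$. With Markov's inequality, this yields $P_\theta(A_\theta)\ge1/2$.

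Apply (10) with $\theta'=0$ to $\tau$ truncated at the upper limit in $A_\theta$. We get $P_0(A_\theta)\ge\frac14(\ln(1/\theta))^{-1/2}$. For $\theta=e^{-k^2}$ and large $k$, these events are disjoint and have $P_0$-probabilities at least $1/(4k)$. This is impossible. △

The dependence on the dimension persists however small the noise is.

**Corollary 1** *Let $Q$ be the unit ball and let $0<\sigma\le1/(2\sqrt n)$. For every reliable method there is a problem (5) with $V_\phi=1/4$ on which $E\tau\ge e^{n/8}/5$.*

**Proof:**
Use (9) with $\rho=1/4$, $t=1/2$ and $u$ uniform on the sphere. A given point of $Q$ lies in the cap with probability at most $e^{-n/8}$ [2, Lemma 2.2]. Until a test point enters the cap, the run coincides with the run on $\phi_0\equiv0$. By (6), some $u$ has $P_u(\tau>m)\ge0.9-me^{-n/8}$. Take $m=\lfloor0.4\,e^{n/8}\rfloor$. △

## 4 Stopping on a Euclidean ball

Let $Q$ be the unit ball. Taking both $\mu$ and $u$ uniform on the sphere shows that $\nu(t)$ has order $t^{-(n-1)/2}$. So $H$ is bounded for $n\le5$, while $H(s)/s^2$ has order $s^{-(n-1)/2}$ for $n\ge6$. We now remove the factor $\ln^2(1/\rho)$ from Theorem 1 when $n\ne5$, and show that almost all of it is needed when $n=5$.

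### 4.1 Dimensions other than five

The race certifies the gain at one scale only. To add up the gains over all scales, we use the fact that $\phi$ changes slowly in tangential directions.

**Lemma 5** *If $\|x\|=\|y\|=r<1$, then $|\phi(x)-\phi(y)|\le V_\phi\|x-y\|/\sqrt{1-r^2}$.*

**Proof:**
Let $x\ne y$, and extend the segment from $y$ through $x$ to a point $w$ of the unit sphere. Then $\|w-y\|^2\ge\|w-y\|\,\|w-x\|=1-r^2$. By convexity, $\phi(x)-\phi(y)\le V_\phi\|x-y\|/\|w-y\|$. Now exchange $x$ and $y$. △

**Theorem 3** *Let $Q$ be the unit ball and $n\ne5$. There is a reliable method such that, for all $\rho\le1/4$,*
$$T(\rho)\le C\left(T_0(\rho)+\rho^{-2}\ln\ln\frac1\rho+\rho^{-(n-1)/2}\right).$$
*For $n\ge6$, the optimal cost therefore has order $T_0(\rho)+\rho^{-(n-1)/2}$.*

**Proof:**
The last statement follows from the first and (7). By Lemma 2, it suffices to construct a search with $J_k=1$, $\gamma_k=s/4$ and $B_k=C(s^{-2}+s^{-p})$, where $s=s_k$ and $p=(n-1)/2$.

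Put $q=k+2$, so that $2^{-q}=s/8$, and put $r_j=1-2^{-j}$. For $j=1,\dots,q$, let
$$w_j=\begin{cases}j,&n\le4,\\ q+1-j,&n\ge6,\end{cases}\qquad\qquad\eta_j=\frac1{100\,w_j^2}.$$
Let $U_j$ be an $\eta_j2^{-j/2}$-net of the unit sphere with $|U_j|=O(w_j^{4p}2^{jp})$. For a unit vector $u$, let $u_j$ be a nearest point of $U_j$. Define
$$F(u)=\sum_{j=1}^q\big[\phi(r_ju_j)-\phi(r_{j-1}u_j)\big],\qquad G(u)=\phi(r_qu)-\phi(0).$$
Lemma 5 gives $|F(u)-G(u)|\le2V_\phi\sum_j\eta_j\le0.033\,V_\phi$.

If $x^*$ is a minimizer, then $\phi(0)\le\frac12(\phi(x^*)+\phi(-x^*))\le\max_Q\phi-V_\phi/2$. The maximum of $\phi$ is attained on the sphere. The Lipschitz property and Lemma 5 then give
$$\max_{U_q}G\ge V_\phi/2-s/8-0.01\,V_\phi .$$
Suppose that $\hat u\in U_q$ satisfies
$$F(\hat u)\ge\max_{U_q}F-s/8. \tag{11}$$
Then $G(\hat u)\ge0.42\,V_\phi-s/4$. If $V_\phi\ge2s$, the pair $(r_q\hat u,0)$ is therefore a witness.

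It remains to achieve (11) with probability $0.9$. The $j$-th term of $F$ is a difference over a segment of length $2^{-j}\ge s/8$, and there are only $|U_j|$ such segments.

*Case $n\le4$.* Estimate each difference of level $j$ to within $s/(32j^2)$, with failure probability $1/(20j^2|U_j|)$. With probability at least $0.9$, this gives $F$ to within $s/16$ everywhere, and the best estimated point satisfies (11). By (3) and Hoeffding's inequality, the number of calls is
$$O\Big(s^{-2}\sum_j|U_j|\,j^5\,4^{-j}\Big)=O(s^{-2}),$$
because $p<2$.

*Case $n\ge6$.* Apply the halving process to $U_q$ with $a=s/8$. In round $i$, take $\lceil Ci^6w_j^24^{-j}/s^2\rceil$ fresh samples on each segment of level $j$ that some survivor uses. Survivors share these samples. Each estimate of $F$ is unbiased and has variance at most $2s^2/(Ci^6)$, so Lemma 1 applies for large $C$.

Write $w=w_j$. In round $i$, each segment of level $j$ costs $O(i^6w^24^w)$ calls. The number of such segments in use is at most
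$$\min\{|U_j|,\ 2^{2-i}|U_q|\}=O\big(s^{-p}\min\{w^{4p}2^{-pw},\ 2^{-i}\}\big).$$
Since $\min\{A,B\}\le A^{0.9}B^{0.1}$, the total number of calls is
$$O\Big(s^{-p}\sum_{i\ge1}i^62^{-0.1i}\sum_{w\ge1}w^{2+4p}\,2^{(2-0.9p)w}\Big)=O(s^{-p}),$$
because $0.9p\ge2.25$. △

### 4.2 Dimension five

For $n=5$, a single cap of any depth can be found with about $\rho^{-2}$ calls. We therefore spread the variation over many nested caps. A test point on the sphere would ordinarily detect all of their slopes at once. To prevent this, we flatten each summand near the sphere, and restore convexity with a small radial term that carries no information.

**Theorem 4** *Let $Q$ be the unit ball of $R^5$. Every reliable method satisfies, for all sufficiently small $\rho$,*
$$T(\rho)\ge c\,\frac{\ln^2(1/\rho)}{\rho^2\ln\ln(1/\rho)} .$$
*The method of Theorem 1 has $T(\rho)\le C\,T_0(\rho)\ln^2(1/\rho)$.*

**Proof:**
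The upper bound holds because $H$ is bounded. For the lower bound, put
$$q=\lfloor\log_4(1/\rho)\rfloor,\qquad\Delta=2\rho/q,\qquad t_j=4^{-j},\qquad r_j=1-t_j/q^2\quad(j=1,\dots,q).$$
Let $\Pi_j$ be the projection onto the ball of radius $r_j$ about the origin. For a unit vector $u$, define
$$b_j(x)=2(\|x\|^2-r_j^2)_+,\qquad\chi_j(x)=(\langle u,\Pi_jx\rangle-1+t_j)_+,$$
$$\phi_0=\Delta\sum_{j=1}^q\frac{b_j}{t_j},\qquad\phi_u=\Delta\sum_{j=1}^q\frac{b_j+\chi_j}{t_j}.$$
We use the model (5) with $\sigma=1/(2\sqrt5)$.

*The functions are admissible.* Consider $\psi(x)=b_j(x)+\langle u,\Pi_jx\rangle$. It is linear for $\|x\|\le r_j$. For $\|x\|>r_j$, write $\bar x=x/\|x\|$ and $u_\perp=u-\langle u,\bar x\rangle\bar x$. There the function $\langle u,\Pi_jx\rangle=r_j\langle u,\bar x\rangle$ has gradient $r_ju_\perp/\|x\|$ and Hessian
$$-\frac{r_j}{\|x\|^2}\Big(u_\perp\bar x^T+\bar xu_\perp^T+\langle u,\bar x\rangle(\mathrm{Id}-\bar x\bar x^T)\Big).$$
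The norm of this matrix is at most $2/r_j<4$, while the Hessian of $b_j$ is $4\,\mathrm{Id}$. Across the sphere $\|x\|=r_j$, the tangential derivatives of $\psi$ agree, and its outward derivative jumps from at most $1$ to $4r_j\ge3$. So $\psi$ is convex on every line. Hence $b_j+\chi_j=\max\{b_j,\ \psi-1+t_j\}$ is convex.

On the sphere $\|x\|=r_j$ we choose the gradient from the inside, and we take $\chi_j'=0$ wherever $\chi_j=0$. The subgradients of $\phi_0$ and $\phi_u$ then have norm at most $5\Delta\sum_j4^j\le14/q$, which tends to zero with $\rho$. Moreover,
$$\phi_u(u)-\phi_u(0)\ge\Delta q(1-q^{-2})\ge\rho,\qquad0\le\phi_0\le V_0\equiv8\rho/q^2 .$$

*The method is slow on $\phi_0$.* Let $m=\lfloor c_1q^2/(\rho^2\ln q)\rfloor$, where $c_1$ is a small constant fixed below. The objective $\phi_0\pm2V_0z$ has minimum at most $-V_0$ and variation at most $5V_0$. So an output with $\pm z(\hat x)\ge0$ has relative error at least $1/5$. Compare each of these two objectives with $\phi_0$ by Lemma 4. Here $I\le100\,mV_0^2=O(q^{-2})$. For small $\rho$ we obtain
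$$P_0(\tau\le m)\le2\delta+O(q^{-2/3})\le0.2. \tag{12}$$

*The method cannot tell $\phi_u$ from $\phi_0$.* Fix $x\in Q$ and let $u$ be uniform on the sphere. The $j$-th summand contributes to $d=\Lambda_{\phi_u}(x)-\Lambda_{\phi_0}(x)$ only if $\|x\|\ge1-t_j$ and the event $A_j=\{\langle u,\bar x\rangle\ge1-t_j\}$ occurs. In dimension five, $\langle u,\bar x\rangle$ has density $\frac34(1-w^2)$ on $[-1,1]$, so $\Pr(A_j)\le t_j^2$.

We always have $\chi_j\le t_j$ and $\|\chi_j'\|\le1$. If $\|x\|>r_j$, then on $A_j$ we have the better bound $\|\chi_j'\|\le\|u_\perp\|\le\sqrt{2t_j}$. Put $\theta_j=1$ if $1-t_j\le\|x\|\le r_j$, and $\theta_j=\sqrt{t_j}$ otherwise. The first case occurs for at most $1+\log_2q$ indices. We get
$$\|d\|\le\sum_j\frac\Delta{t_j}\big(\chi_j+2\|\chi_j'\|\big)\le4\Delta\sum_j\frac{\theta_j}{t_j}\mathbf 1_{A_j}.$$
Since $\Pr(A_i\cap A_j)\le\min\{t_i,t_j\}^2$,
$$E_u\|d\|^2\le16\Delta^2\sum_{i,j}\theta_i\theta_j4^{-|i-j|}=O\Big(\Delta^2\sum_j\theta_j^2\Big)=O(\Delta^2\ln q),$$
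uniformly in $x$.

The average of $I$ over $u$ is therefore $O(m\Delta^2\ln q)=O(c_1)$. Choose $c_1$ so that this average is at most $10^{-3}$. By Lemma 4 and (12), some $u$ has $P_u(\tau>m)\ge1/2$. Thus $T(\rho)\ge(m+1)/2$. △

## 5 Conclusion

The dimension-free relative guarantee of [17] depends on prior knowledge of $V_\phi$. No method that sees only the stochastic oracle can dispense with it. Table 1 collects the estimates for a ball.

| Dimension | $V_\phi$ known | $V_\phi$ unknown: lower bound | $V_\phi$ unknown: upper bound |
|---|---|---|---|
| $n\le4$ | $T_0$ | $T_0+\rho^{-2}\ln\ell$ (along a sequence) | $T_0+\rho^{-2}\ln\ell$ |
| $n=5$ | $T_0$ | $T_0+\rho^{-2}\ell^2/\ln\ell$ | $T_0\,\ell^2$ |
| $n\ge6$ | $T_0$ | $T_0+\rho^{-(n-1)/2}$ | $T_0+\rho^{-(n-1)/2}$ |

Table 1: Expected number of calls on a ball for small $\rho$, up to constants depending on $n$. Here $\ell=\ln(1/\rho)$.

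For fixed $\epsilon$ and $\beta$, a factor $\ln\ln(1/\rho)$ remains open in dimension five. For a general set, Theorems 1 and 2 leave a factor $n\ln^2(1/\rho)$ and a factor $8$ in the argument of $H$. Theorem 4 shows that the exponent of the logarithm in Theorem 1 cannot be lowered.

All bounds count oracle calls only. The method of Theorem 1 must also sample from the measures $\mu_t$, and we make no claim about the arithmetic cost of doing so.

Nesterov and Vial favor many short learning processes over one long one. When $V_\phi$ is known, one long run already has the optimal order. When it is unknown, a population acquires a different use: about $\nu(t)$ experts, each making about $(t/\rho)^2$ steps, explore the caps of depth $t$. On a ball of dimension six or more, the youngest of them do most of this exploration.
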